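# A SHORT PROOF OF THE CONSISTENCY OF RANDOM FORESTS FOR TIME-DEPENDENT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goehry extended the consistency theorem of Scornet, Biau and Vert for Breiman's random forest to stationary $\beta$-mixing observations. We give a short, self-contained proof under weaker hypotheses. A convexity argument gives a linear recursion for the training error, and a one-sided inequality for finitely many sets transfers the bound to the risk. No theoretical tree, impurity-gain inequality, independent blocks or theorem on empirical processes is needed. The same inequality also gives a risk bound for centred forests.

**Mathematics Subject Classification.** 62M10, 62G08.

**Keywords and phrases.** Random forests, consistency, $\beta$-mixing, additive models.

## 1. Introduction

Breiman's random forests [5] average regression trees grown on random subsamples, and they are often applied to time series. Consider a stationary sequence $(X_t,Y_t)_{t\in\mathbb Z}$ in $[0,1]^p\times\mathbb R$ with

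$$Y_t=f(X_t)+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0.$$

A forest $\hat f_n$ is built from $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$. It is *consistent* if $\mathbb E[\hat f_n(X)-f(X)]^2\to0$, where $(X,Y)$ is a copy of $(X_0,Y_0)$ independent of everything else.

For independent observations and additive $f$, Scornet, Biau and Vert [15] proved the consistency of Breiman's algorithm, also called random forest-random input (RF-RI). The main theorem of Goehry [8, Thm. 4.1] extends this to $\beta$-mixing sequences. Other results for dependent data treat mixing errors [14], or trees with constraints on leaf sizes and on the balance of the splits [7, 18].

The proof in [8] takes its approximation step from [15]. That step studies a theoretical tree, proves stochastic equicontinuity of the splitting criterion, and shows that empirical cuts approach theoretical ones. The estimation step extends a general theorem of [9] and applies Meir's inequality [12], which rests on Yu's independent blocks [17]. It then bounds covering numbers and removes a truncation of the estimator.

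The simplest earlier approach we know is that of Klusowski and Tian [11], for independent data. We owe to them the idea of comparing the training error, level by level, with that of an additive function. They bound the impurity gain of each node from below in terms of its squared excess risk and a total variation norm. They then solve a quadratic recursion and pass to the risk by empirical process theory.

We simplify both halves of this scheme.

- For the training error, we compare the next level of the tree with a convex combination of the current level and one fixed stump. This gives a linear recursion directly, random choice of variables included.
- For the risk, we use the fact that the level sets of the loss of a tree are unions of boxes. Only a one-sided bound is needed, so the boxes can be shrunk to a finite grid. One conditional Bernoulli moment then handles both the fluctuations and the dependence.

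These steps adapt known devices. The averaging in the first is the Maurey–Jones–Barron argument from greedy approximation [3, 10]; a link between CART and greedy algorithms is developed in [6]. The passage to level sets is classical [16], and the grid is that of the Glivenko–Cantelli theorem. Conditioning on a delayed past along residue classes is used in [1, 2]. Everything we need is proved below.

Sections 2 and 3 describe the models and the statistical framework. Section 4 states the main result, and Section 5 a by-product for centred forests. The complete proof of the main result consists of Appendices A.1 and B.

## 2. Models

A *box* is a product of intervals, which may be empty or unbounded. A tree partitions $[0,1]^p$ into boxes, called cells. On each cell it predicts the mean response of those of its training points that lie there, or $0$ if there are none. We write $\hat f_n(x,\Theta)$ for this prediction, where the randomness $\Theta$ of the construction is independent of the data. The forest is

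$$\hat f_n(x)=\mathbb E_\Theta[\hat f_n(x,\Theta)].$$

By Jensen's inequality,

$$\mathbb E[\hat f_n(X)-f(X)]^2\le \mathbb E[\hat f_n(X,\Theta)-f(X)]^2. \tag{2.1}$$

The same inequality holds for an average of finitely many trees, so our results cover finite forests too.

### 2.1. Random forest - random input

A *stump along coordinate $j$* is a function

$$s(x)=b\,\mathbb 1_{x^{(j)}<z}+b'\,\mathbb 1_{x^{(j)}\ge z},\qquad b,b',z\in\mathbb R.$$

The CART criterion of a cut $(j,z)$ in a cell is the decrease in mean squared residual obtained by fitting a separate mean on each side. Maximising it is therefore the same as fitting a stump by least squares to the points of the cell.

**Algorithm 1** (one tree). The parameters are integers $1\le\tau_n\le\alpha_n\le n$ and $1\le m_{try}\le p$.

1. Draw a uniform subset $I\subset\{1,\dots,n\}$ of size $\alpha_n$ and keep the observations indexed by $I$.
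2. Starting from $[0,1]^p$, treat the cells level by level. For each cell, draw a fresh uniform set of $m_{try}$ coordinates and make the best CART cut along these coordinates. A cell with at most one observation passes unchanged to the next level.
3. Stop when there are $\tau_n$ cells.

This is the construction of [8, Sect. 2.1] and [15], including the order in which cells are treated. Ties are broken by any fixed measurable rule. If no candidate cut separates the points of a cell, it does not matter whether the cell is cut or passed unchanged to the next level.

### 2.2. Centred forest

**Algorithm 2** (one tree). Keep all the observations and grow $\lceil\log_2\tau_n\rceil$ levels, where $\tau_n\ge2$. Each cell independently chooses coordinate $j$ with probability $p_{n,j}$ and is halved along that coordinate.

## 3. Statistical framework

Throughout, $W_t=(X_t,Y_t)$ is strictly stationary. We denote by $P$ the law of $(X,Y)$ and by $\mu$ the law of $X$. Let $\sigma_l=\sigma(W_1,\dots,W_l)$, with $\sigma_l$ trivial for $l\le0$.

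**Definition 3.1.** The mixing coefficients are

$$\beta_a=\sup_{l\ge1}\ \mathbb E\Big[\sup_{G\in\sigma(W_{l+a},W_{l+a+1},\dots)}|\mathbb P(G\mid\sigma_l)-\mathbb P(G)|\Big],\qquad a\ge1.$$

The process is $\beta$-mixing if $\beta_a\to0$.

For $I\subset\{1,\dots,n\}$, let $P_I$ be the empirical measure of $(W_i)_{i\in I}$. The risk and the training error of a function $h$ are

$$R(h)=\int(y-h(x))^2\,dP,\qquad R_I(h)=\int(y-h(x))^2\,dP_I.$$

Since $f$ is the regression function,

$$R(h)-R(f)=\int(h-f)^2\,d\mu. \tag{3.1}$$

The mixing coefficients enter our arguments only through the next statement, which is proved in Appendix B.

**Proposition 3.2.** *Let $I$ be a fixed set of $N\ge1$ indices and $\mathcal U$ a finite nonempty family of Borel subsets of $\mathbb R^{p+1}$. For every $\lambda>0$ and every integer $a\ge1$,*

$$\mathbb E\max_{U\in\mathcal U}\big\{P(U)-(1+\lambda)P_I(U)\big\}\le\beta_a+\Big(1+\frac1\lambda\Big)\frac{a\log|\mathcal U|}{N}.$$

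## 4. Result for the RF-RI

Besides stationarity, we make two hypotheses.

- **A1:** $f(x)=\sum_{j=1}^pf_j(x^{(j)})$, with $\mathbb E[f_j(X^{(j)})^2]<\infty$ for each $j$.
- **A2:** $\mathbb E[e^{cY^2}]<\infty$ for some $c>0$.

**Theorem 4.1.** *Assume **A1** and **A2**. Suppose that $\tau_n\to\infty$ and that there are integers $a_n\ge1$ with*

$$\frac{\tau_na_n(\log\alpha_n)^2}{\alpha_n}\to0\qquad\text{and}\qquad\beta_{a_n}\log\alpha_n\to0. \tag{4.1}$$

*Then the RF-RI satisfies $\mathbb E[\hat f_n(X)-f(X)]^2\to0$.*

Let us check that this contains [8, Thm. 4.1]. There the process is stationary, ergodic and $\beta$-mixing, $X$ is uniform, $f$ is additive with continuous components, and the errors are independent and Gaussian. Thus **A1** holds. So does **A2**, because $Y$ is the sum of a bounded variable and a Gaussian one. The conditions on the parameters in [8] are

$$\frac{\tau_na_n(\log\alpha_n)^9}{\alpha_n}\to0\qquad\text{and}\qquad\frac{\alpha_n}{a_n}\,\beta_{a_n}(\log\alpha_n)^4\to0. \tag{4.2}$$

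The first gives $a_n\le\alpha_n$ for large $n$, so (4.2) implies (4.1).

The requirement $\tau_n\to\infty$ is implicit in [8]. It is a hypothesis of [15, Thm. 1], whose approximation step is used there, and it cannot be dropped. Indeed, for independent data, $\tau_n=a_n=1$ and $\alpha_n=n$ satisfy (4.2), and the forest is then the sample mean.

The conditions (4.1) also allow deeper trees. Suppose that $\beta_a=\mathcal O(a^{-r_\beta})$, and take $a_n=\lceil(\log\alpha_n)^\eta\rceil$ with $\eta>1/r_\beta$. Then (4.1) holds as soon as

$$\tau_n=o\big(\alpha_n/(\log\alpha_n)^{2+\eta}\big).$$

The corresponding limit in [8] is $\alpha_n^{r_\beta/(1+r_\beta)}$, up to logarithms. Algebraic mixing therefore costs at most a logarithmic factor in the admissible number of leaves. This is in the spirit of [13], where uniform laws of large numbers are transferred to $\beta$-mixing sequences with no condition on the rate.

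## 5. Result on centred random forest

This section is not needed for Theorem 4.1. Its hypotheses are the following.

- **B1:** $X$ is uniform on $[0,1]^p$. The function $f$ depends only on a set $\mathcal S$ of $S$ coordinates and is $L$-Lipschitz for the Euclidean norm.
- **B2:** given $X_1,\dots,X_n$, the errors $\epsilon_1,\dots,\epsilon_n$ are centred and uncorrelated, with variances at most $\sigma^2$.

The error hypothesis in [8] is worded without conditioning on the design. Hypothesis **B2** is the form in which it is used there, in the treatment of the two terms of its equation (A.1). We claim the next bound only under this reading.

**Theorem 5.1.** *Assume **B1**, **B2** and $p_{n,j}\ge(1+\gamma_n)/S$ for $j\in\mathcal S$. For every integer $a_n\ge1$, the centred forest satisfies*

$$\mathbb E[\hat f_n(X)-f(X)]^2\le SL^2\,\tau_n^{-\frac{0.75(1+\gamma_n)}{S\log2}}+\big(2\log2\,\|f\|_\infty^2+7\sigma^2\big)\frac{\tau_na_n}{n}+\big(\|f\|_\infty^2+\sigma^2\big)\beta_{a_n}.$$

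For $a_n\le n$, each term is at most the corresponding term of [8, Thm. 5.3]. The three terms there carry additional factors $2a_n$, $a_n$ and $n/a_n$ respectively. The constants there are also larger: $4/e$ replaces $2\log2$, and the constant replacing $7$ equals

$$\frac{576}\pi\prod_{j\in\mathcal S}\Big(\frac{\pi\log2}{16\,p_{n,j}(1-p_{n,j})}\Big)^{1/(2p)}\ge\frac{576}{\pi}\Big(\frac{\pi\log2}{4}\Big)^{1/2}>7.$$

## 6. Conclusion

The consistency of the RF-RI for additive models rests on two facts. Each cut fits the data at least as well as any stump along the drawn coordinates, and a union of few boxes cannot be much underrepresented in a mixing sample. Neither fact requires a uniform design, continuous components or independent errors.

Our arguments pass through a single tree, so they do not measure the benefit of averaging. In particular, they do not give the logarithmic variance reduction of [4] and [8, Prop. 5.1], which is not retained in [8, Thm. 5.3].

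## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

Write $N=\alpha_n$, $\tau=\tau_n$ and $h=\hat f_n(\cdot,\Theta)$, and set $q=m_{try}/p$ and $K=\lfloor\log_2\tau\rfloor$. Since $N\ge\tau\to\infty$, we may assume $N\ge2$. The set $I$ is independent of the data, so we condition on it and treat it as fixed. The final bound will not depend on $I$. Let $0<\lambda\le1$.

**Lemma A.1** (training error). *Let $g=\frac1T\sum_{l=1}^Ts_l$ be an average of stumps with $|s_l|\le V$. For every data set,*

$$\mathbb E_\Theta R_I(h)\le R_I(g)+\lambda V^2+(1-q\lambda)^KR_I(0).$$

*Proof.* Let $h_k$ be the tree after $k$ levels of cuts. It has at most $2^k$ cells, so the first $K$ levels are completed. Further cuts cannot increase the training error, hence $R_I(h)\le R_I(h_K)$.

Fix $k<K$ and $l$, and condition on the first $k$ levels. On a cell $A$ of $h_k$, the function $(1-\lambda)h_k+\lambda s_l$ coincides with a stump along the coordinate of $s_l$. This coordinate is drawn for $A$ with probability $q$. In that case the residual sum of squares of $h_{k+1}$ in $A$ is at most that of this stump. Otherwise it is at most that of $h_k$. Both statements also hold when $A$ has at most one observation, since the sum is then zero. Summing over the cells,

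$$\mathbb E_\Theta\big[R_I(h_{k+1})\mid\text{first }k\text{ levels}\big]\le(1-q)R_I(h_k)+qR_I\big((1-\lambda)h_k+\lambda s_l\big).$$

We now average over $l$. Expanding the square and using the convexity of $R_I$,

$$\begin{aligned}\frac1T\sum_lR_I\big((1-\lambda)h_k+\lambda s_l\big)&=R_I\big((1-\lambda)h_k+\lambda g\big)+\lambda^2\int\Big(\frac1T\sum_ls_l^2-g^2\Big)dP_I\\&\le(1-\lambda)R_I(h_k)+\lambda R_I(g)+\lambda^2V^2.\end{aligned}$$

Thus $e_k=\mathbb E_\Theta R_I(h_k)$ satisfies

$$e_{k+1}\le(1-q\lambda)\,e_k+q\lambda\big(R_I(g)+\lambda V^2\big).$$

Since $e_0\le R_I(0)$, the lemma follows by iteration. ∎

**Lemma A.2** (from training error to risk). *There is a constant $C$, depending only on $p$, $c$ and $\mathbb E[e^{cY^2}]$, such that for every integer $a\ge1$,*

$$\mathbb ER(h)\le(1+\lambda)\,\mathbb ER_I(h)+C\Big(\beta_a\log N+\frac{\tau a(\log N)^2}{\lambda N}\Big).$$

*Proof.* Let $d=p+1$. Cut each axis of $\mathbb R^d$ at the quantiles of orders $1/N,\dots,(N-1)/N$ of the corresponding marginal of $P$. This gives fewer than $2N$ pieces per axis: the quantiles themselves, and open intervals of probability at most $1/N$. A *grid box* is a box whose sides are unions of pieces. Let $\mathcal U$ be the family of unions of $2\tau$ grid boxes. There are at most $(2N)^2$ choices for each side, so $|\mathcal U|\le(2N)^{4d\tau}$.

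An interval meets at most two pieces without containing them, and such pieces are open intervals. Hence any box can be shrunk to a grid box with a loss of probability at most $2d/N$. Shrinking does not increase $P_I$. It follows that every union $U$ of at most $2\tau$ boxes satisfies

$$P(U)\le(1+\lambda)P_I(U)+\Delta,\qquad\Delta:=\frac{4d\tau}N+\max_{U'\in\mathcal U}\big\{P(U')-(1+\lambda)P_I(U')\big\}. \tag{A.1}$$

By Proposition 3.2,

$$\mathbb E\Delta\le\beta_a+\frac{12\,d\,\tau a\log(2N)}{\lambda N}. \tag{A.2}$$

Let $\varphi(x,y)=(y-h(x))^2$. For $u\ge0$, the set $\{\varphi>u\}$ is a union of at most $2\tau$ boxes, two for each cell. Apply (A.1) to these sets and integrate over $0\le u\le4B$, where $B=(2/c)\log N$:

$$\int\min(\varphi,4B)\,dP\le(1+\lambda)R_I(h)+4B\Delta. \tag{A.3}$$

Since $|h|\le\max_{i\in I}|Y_i|$, the remaining part of the loss satisfies

$$(\varphi(x,y)-4B)_+\le2(y^2-B)_++2\sum_{i\in I}(Y_i^2-B)_+.$$

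Using $v_+\le e^{cv}/c$, we obtain

$$\mathbb E\int(\varphi-4B)_+\,dP\le2(N+1)\,\mathbb E(Y^2-B)_+\le\frac{2(N+1)}{cN^2}\,\mathbb E[e^{cY^2}].$$

Add this to the expectation of (A.3) and use (A.2). ∎

*End of the proof of Theorem 4.1.* Fix an average of stumps $g$. By stationarity, $\mathbb ER_I(g)=R(g)$ and $\mathbb ER_I(0)=\mathbb E[Y^2]$. The two lemmas, with $a=a_n$, and (4.1) give

$$\mathbb ER(h)\le(1+\lambda)\Big(R(g)+\lambda V^2+(1-q\lambda)^K\,\mathbb E[Y^2]\Big)+o(1).$$

Let $n\to\infty$, so that $K\to\infty$, and then let $\lambda\to0$. We get $\limsup_n\mathbb ER(h)\le R(g)$. By (2.1) and (3.1),

$$\limsup_{n\to\infty}\mathbb E[\hat f_n(X)-f(X)]^2\le\int(g-f)^2\,d\mu.$$

Every finite sum of stumps is an average of stumps, after rescaling its terms. In one variable, such sums approximate continuous functions uniformly, so they are dense in $L^2$ of any probability measure on $[0,1]$. Approximating each $f_j$ in this way makes the right-hand side arbitrarily small. ∎

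### A.2. Proof for centred forests

*Proof of Theorem 5.1.* By (2.1), it suffices to treat one tree. Write $\tau=\tau_n$, $a=a_n$ and $k=\lceil\log_2\tau\rceil$. The partition depends only on $\Theta$ and has $2^k\le2\tau$ cells. For a cell $A$, let $N_A$ be its number of observations and $\delta_A$ its diameter in the coordinates of $\mathcal S$. Conditioning on $\Theta$ and the design, **B1** and **B2** give

$$\mathbb E[\hat f_n(X,\Theta)-f(X)]^2\le L^2\,\mathbb E\sum_A\mu(A)\delta_A^2+\|f\|_\infty^2\,\mathbb E\sum_{N_A=0}\mu(A)+\sigma^2\,\mathbb E\sum_{N_A\ge1}\frac{\mu(A)}{N_A}. \tag{A.4}$$

The first term is computed as in [4]. The cell containing a given point has been halved along coordinate $j$ a $\mathrm{Bin}(k,p_{n,j})$ number of times. Hence

$$\mathbb E\sum_A\mu(A)\delta_A^2=\sum_{j\in\mathcal S}\Big(1-\frac34p_{n,j}\Big)^k\le S\,\tau^{-\frac{0.75(1+\gamma_n)}{S\log2}}.$$

For the other two terms, fix $\Theta$ and apply Proposition 3.2 with $I=\{1,\dots,n\}$ to the sets $U\times\mathbb R$, where $U$ is a union of cells. There are at most $2^{2\tau}$ such sets. The maximum in the proposition is

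$$\Delta_\lambda=\sum_A\Big(\mu(A)-(1+\lambda)\frac{N_A}n\Big)_+,\qquad\text{so}\qquad\mathbb E\Delta_\lambda\le\beta_a+2\log2\,\Big(1+\frac1\lambda\Big)\frac{\tau a}n.$$

The total mass of the empty cells is at most $\Delta_\lambda$ for every $\lambda>0$. Letting $\lambda\to\infty$,

$$\mathbb E\sum_{N_A=0}\mu(A)\le\beta_a+2\log2\,\frac{\tau a}n.$$

If $N_A\ge1$, then $\mu(A)/N_A\le2/n+(\mu(A)-2N_A/n)_+$. Therefore

$$\mathbb E\sum_{N_A\ge1}\frac{\mu(A)}{N_A}\le\frac{4\tau}n+\mathbb E\Delta_1\le\beta_a+\frac{7\tau a}n.$$

Substituting the three bounds in (A.4) proves the theorem. ∎

## Appendix B. Tool to handle the dependence

*Proof of Proposition 3.2.* For $i\in I$ and $U\in\mathcal U$, set

$$Q_i(U)=\mathbb P(W_i\in U\mid\sigma_{i-a}),\qquad D_i(U)=Q_i(U)-(1+\lambda)\mathbb 1_{W_i\in U}.$$

Split $I$ into its residue classes $I_1,\dots,I_a$ modulo $a$, some of which may be empty. Then

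$$N\big\{P(U)-(1+\lambda)P_I(U)\big\}=\sum_{i\in I}\big(P(U)-Q_i(U)\big)+\sum_{r=1}^a\sum_{i\in I_r}D_i(U). \tag{B.1}$$

By Definition 3.1, $\mathbb E\max_U\{P(U)-Q_i(U)\}\le\beta_a$ for each $i$.

Let $\kappa=\lambda/(1+\lambda)$, so that $\kappa\le1-e^{-\lambda}$. Then

$$\mathbb E\big[e^{\kappa D_i(U)}\mid\sigma_{i-a}\big]=e^{\kappa Q_i(U)}\big(1-(1-e^{-\lambda})Q_i(U)\big)\le e^{\kappa Q_i(U)}\big(1-\kappa Q_i(U)\big)\le1.$$

If $i'<i$ belong to the same class, then $i'\le i-a$, so $D_{i'}(U)$ is $\sigma_{i-a}$-measurable. Conditioning successively, from the largest index of $I_r$ downwards, gives $\mathbb E\exp\big(\kappa\sum_{i\in I_r}D_i(U)\big)\le1$. By Jensen's inequality,

$$\kappa\,\mathbb E\max_{U\in\mathcal U}\sum_{i\in I_r}D_i(U)\le\log\sum_{U\in\mathcal U}\mathbb E\exp\Big(\kappa\sum_{i\in I_r}D_i(U)\Big)\le\log|\mathcal U|.$$

The expected maximum of (B.1) is thus at most $N\beta_a+a\kappa^{-1}\log|\mathcal U|$. Dividing by $N$ gives the result. ∎
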